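# Fragmentation of the singular part of entropy minimizers under a redundant constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizers of the relative entropy under a not very integrable constraint may have a singular part. In Csiszár's example, this part is carried by a single particle of the conditioned sample. We ask whether the minimizers determine this behaviour. The reference law is proportional to $e^{-y_*\omega}f(\omega)\,d\omega$ on $[0,\infty[$, with $f$ regularly varying of index less than $-2$. The lower bound on the mean of $\omega$ is replaced by the same bound on the means of $\omega\pm\psi(\omega)$, where $\psi$ is a centred, locally bounded perturbation which changes neither the value nor the set of minimizers. We prove that

- if $\psi=o(\sqrt{\omega\log\omega})$, one particle still carries the singular part;
- if $\psi=O(\sqrt{\omega\log\omega})$, at most $\lfloor\kappa\rfloor+1$ particles carry it, for an explicit $\kappa$. For a suitable $\psi$, this number is reached along a subsequence whenever $\kappa$ is not an integer;
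- if $\psi$ may exceed $\sqrt{\omega\log\omega}$ by a factor tending to infinity, however slowly, it can be chosen so that the ranked shares of the singular part converge to any prescribed law on Kingman's simplex.

Keywords: relative entropy, singular forms, Gibbs conditioning, condensation, Kingman's simplex.

Mathematics Subject Classification: 60F10, 60G70, 46E30.

## 1. Introduction

Let $R$ be a probability measure on $\Omega=[0,\infty[$ and let $\varphi(\omega)=\omega$. Consider the problem

$$\text{minimize } P\mapsto H(P\mid R)\ \text{ subject to }\int_\Omega\varphi\,dP\ge x,\tag{1.1}$$

where $H$ is the relative entropy. If $\varphi$ has only some exponential moments, (1.1) may have no solution. Csiszár [Cs] gave the example $R(d\omega)\propto e^{-y_*\omega}(1+\omega^3)^{-1}d\omega$. For large $x$, the minimizing sequences converge to a measure $P_*$ whose mean $x_*$ is smaller than $x$. Léonard [Lé1] restored attainment by extending the entropy to the dual of an Orlicz space. The minimizers are then of the form $P_*+\ell$, where $\ell$ is a singular form of zero mass with $\langle\ell,\varphi\rangle=x-x_*$.

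Take now $n$ independent particles with law $R$ and condition their sum to be at least $nx$. In Csiszár's example, the singular part appears as one particle of size about $n(x-x_*)$. After an exponential tilt, this follows from the one big jump theorems of [DDS] and [AL].

**The aim of this article.** Singular forms vanish on the *quite integrable* functions of [Lé1], those with all exponential moments. A quite integrable constraint satisfied by $P_*$ is therefore satisfied by every minimizer, and imposing it leaves the minimizers unchanged. We ask whether such a redundant constraint can change the way the particles share the singular part.

For tilted regularly varying densities, we show that it can produce any law for the shares. We also find the growth rate at which the constraint starts to matter, and the sharp constant at which a first splitting becomes possible.

**A connection with condensation.** The extended entropy is the rate function of an extended Sanov theorem [LN], and its singular parts are interpreted through conditional laws of large numbers in ([Lé2], Section 7). These results describe the empirical measure by means of the set of minimizers, so they do not distinguish the situations considered here. Systems with two constraints are studied in [Gr], where the excess mass is shown to occupy $o(n)$ sites, and in [SEM], where a second constraint creates a condensate.

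Condensates with several pieces are known in other settings:

- Poisson–Dirichlet limits are obtained in [CGG] with one-particle weights which depend on $n$.
- Specially built fixed weights defeat the one big jump principle along subsequences. See ([Ja], Section 19), and ([ZR], Section 3.4) for the uniform law on a finite simplex.
- Several jumps are needed when a single one cannot realize the rare event on the macroscopic scale [RBZ].

Here the one-particle law is fixed and regular, and one jump does realize the constraints on the macroscopic scale. We know of no earlier result which gives every limit law, or the threshold, in such a setting.

Two ideas are borrowed. Each extra jump costs a fixed power of $n$, as in [RBZ]. Gaussian and polynomial costs balance at the scale $\sqrt{n\log n}$, as in [Na] and [BBY].

The plan of the paper is given after the description of the results.

## 2. Framework and description of the main results

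Throughout the paper, $y_*>0$, $\alpha>0$ and

(2.1) $f$ is a probability density on $\Omega$, regularly varying at infinity with index $-2-\alpha$.

Thus $f$ is eventually positive, and $f(t\omega)/f(\omega)\to t^{-2-\alpha}$ locally uniformly in $t>0$. Also $f(\omega)=\omega^{-2-\alpha+o(1)}$ (see [BGT], Chapter 1). We put

$$P_*=f\,d\omega,\qquad R=c\,e^{-y_*\omega}P_*,\qquad x_*=\int_\Omega\varphi\,dP_*,$$

where $c$ normalizes $R$. We always take $x>x_*$ and write $s=x-x_*$.

**The extended problem.** Let $L_\tau$ (resp. $M_\tau$) be the space of functions $u$ such that $\int e^{\lambda|u|}dR<\infty$ for some (resp. every) $\lambda>0$. Let $\mathcal Q_o$ be the set of nonnegative $Q\in L_\tau'$ with $\langle Q,1\rangle=1$. By ([Lé1], Sections 4 and 10), each $Q\in\mathcal Q_o$ is the sum of a probability measure $Q^a\ll R$ and a nonnegative form $Q^s$ which vanishes on $M_\tau$. Its extended entropy is

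$$\overline H(Q\mid R)=H(Q^a\mid R)+\sup\Big\{\langle Q^s,u\rangle\,;\ u\ge0,\ \int e^u\,dR<\infty\Big\}.$$

**Definition 2.1.** *A measurable function $\psi:\Omega\to\mathbb R$ is called redundant if it is not $P_*$-a.e. zero and, for some constant $C$,*

$$|\psi(\omega)|\le C\big(1+\sqrt\omega\,\log(2+\omega)\big)\quad\text{and}\quad\int_\Omega\psi\,dP_*=0.$$

Such a function belongs to $M_\tau$. We consider the problem

$$\text{minimize } Q\in\mathcal Q_o\mapsto\overline H(Q\mid R)\ \text{ subject to }\langle Q,\varphi+\psi\rangle\ge x,\ \langle Q,\varphi-\psi\rangle\ge x.\tag{2.2}$$

**Proposition 2.2.** *For every redundant $\psi$, problem (2.2) has the same value and the same nonempty set of solutions as for $\psi=0$. Each solution satisfies $Q^a=P_*$ and $\langle Q^s,\varphi\rangle=s$.*

*Proof.* Taking $u=y_*\varphi$ in the supremum gives

$$\overline H(Q\mid R)\ge H(Q^a\mid P_*)+y_*\langle Q,\varphi\rangle-\log c.$$

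By ([Lé1], Proposition 5.2 and Theorem 10.4), the minimum under $\langle Q,\varphi\rangle=x$ is attained and equals $\sup_y\{xy-\log\int e^{y\varphi}dR\}=y_*x-\log c$. Hence the minimizers under $\langle Q,\varphi\rangle\ge x$ satisfy $Q^a=P_*$ and $\langle Q,\varphi\rangle=x$. Since $\psi\in M_\tau$, they also satisfy $\langle Q,\psi\rangle=0$, so they are feasible for (2.2). Conversely, the constraints of (2.2) imply $\langle Q,\varphi\rangle\ge x$. ■

**The conditioned sample.** Let $X_1,\dots,X_n$ be the coordinates of $\Omega^n$. We call $X_i$ the *size* and $\psi(X_i)$ the *charge* of particle $i$. Put $S_n=\sum_iX_i$ and $\Psi_n=\sum_i\psi(X_i)$. Imposing the constraints of (2.2) on the empirical measure gives the law

$$\mu_n=R^{\otimes n}\big(\,\cdot\mid S_n\ge nx+|\Psi_n|\,\big).$$

With $X_{(1)}\ge X_{(2)}\ge\cdots$ the ranked sizes, the *shares* of the singular part are

$$p^n=\frac1{ns}\big(X_{(1)},\dots,X_{(n)},0,0,\dots\big).$$

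We regard $p^n$ as a random element of $c_0$, with the supremum norm. Kingman's simplex

$$\nabla=\Big\{p\,;\ p_1\ge p_2\ge\dots\ge0,\ \sum_ip_i\le1\Big\}$$

is a compact subset of $c_0$.

**The results.** Let $\beta(\omega)=\sqrt{\omega\log(2+\omega)}$. For a redundant $\psi$, define

$$\theta=\limsup_{\omega\to\infty}\frac{|\psi(\omega)|}{\beta(\omega)},\qquad\sigma^2=\inf_{a\in\mathbb R}\operatorname{Var}_{P_*}(\psi-a\varphi),\qquad\kappa=\frac{\theta^2(x-x_*)}{2\alpha\sigma^2},\tag{2.3}$$

and let $v=\int\psi^2dP_*<\infty$. If $\varphi$ has infinite variance, then $\sigma^2=v$. In all cases $\sigma^2>0$, because $\psi$ is not a.e. affine.

When $\theta<\infty$, at most $\lfloor\kappa\rfloor+1$ particles carry the singular part (Theorem 4.1). This bound is optimal when $\kappa$ is not an integer (Theorem 4.2). When $b/\beta\to\infty$, every law on $\nabla$ is the limit law of $p^n$ for some redundant $\psi$ with $|\psi|\le b$ near infinity (Theorem 5.2).

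**Outline of the paper.** Section 3 gives the estimates on which all the proofs rest. Section 4 treats the case $\theta<\infty$. Section 5 constructs a constraint with a prescribed limit law. Section 6 returns to Csiszár's example.

## 3. Estimates for the conditioned sample

In this section, $\psi$ is any redundant function. Let $\mathbb P=P_*^{\otimes n}$. Define the *weight* of an event $E$ by

$$Z_n(E)=\mathbb E\big[\mathbf 1_E\,F\big],\qquad F=e^{-y_*(S_n-nx)}\mathbf 1_{\{S_n-nx\ge|\Psi_n|\}},$$

and put $Z_n=Z_n(\Omega^n)$. Then $\mu_n(E)=Z_n(E)/Z_n$ and $Z_n(E)\le\mathbb P(E)$. Moreover,

$$Z_n\big(\max(|S_n-nx|,|\Psi_n|)>\log^2n\big)\le e^{-y_*\log^2n}.\tag{3.1}$$

Let $\varepsilon_o=\alpha/(2+2\alpha)$ and $h_n=n^{1-\varepsilon_o}$. A particle is *large* if its size exceeds $h_n$, and *small* otherwise.

**Lemma 3.1.** *The following bounds hold for large $n$.*

*(a) For every integer $K\ge1$, the probability of having at least $K$ large particles is at most $n^{-\alpha K/3}$.*

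*(b) The event that the total size of the large particles differs from $ns$ by more than $2n/\log n$ has weight at most $e^{-\log^2n}$.*

*(c) Let $U$ be the total charge of the small particles with indices in a given set. For fixed $t_o>0$, uniformly in $t_o\le t\le\log n$,*

$$\mathbb P\big(|U|\ge t\beta(n)\big)\le n^{-(1-o(1))t^2/(2v)}.$$

*Proof.* (a) is a union bound, since $nP_*(\varphi>h_n)=n^{-\alpha/2+o(1)}$.

(b) The variables $X_i\mathbf 1_{\{X_i\le h_n\}}$ lie in $[0,h_n]$. Their second moment is at most $x_*h_n$, and their mean is $x_*-O(n^{-\delta})$ for some $\delta>0$. By Bernstein's inequality, their sum is within $n/\log n$ of $nx_*$, except with probability $\exp(-n^{\varepsilon_o-o(1)})$. When it is, the event in (b) forces $|S_n-nx|>n/\log n$, so that $F\le e^{-y_*n/\log n}$.

(c) The variables $\psi(X_i)\mathbf 1_{\{X_i\le h_n\}}$ are bounded by $n^{1/2-\varepsilon_o/2+o(1)}$ and have second moment at most $v$. The modulus of their mean is at most $\int_{\varphi>h_n}|\psi|\,dP_*=o(n^{-1/2})$. Apply Bernstein's inequality again. ■

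The next lemma is a weak form of the classical local limit theorems [St]. We include a proof because we make no lattice or nonlattice assumption.

**Lemma 3.2.** *Let $V_m$ be the sum of $m$ independent copies of a bounded centred vector of $\mathbb R^2$ with invertible covariance $\Sigma$. There exist $L$ and $C$ such that, for large $m$,*

*(a) $\mathbb P(|V_m-z|\le1)\le C/m$ for all $z$;*

*(b) $\mathbb P(|V_m-z|\le L)\ge(Cm)^{-1}\exp\big(-\langle z,\Sigma^{-1}z\rangle/(2m)\big)$ for $|z|\le m^{3/5}$.*

*Proof.* Let $\chi_\lambda$ be the characteristic function of the vector after an exponential tilt by $\lambda$ and recentring. There exist $0<\delta\le1$ and $c_o>0$ such that $|\chi_\lambda(\xi)|\le e^{-c_o|\xi|^2}$ for $\xi\in[-\delta,\delta]^2$ and small $\lambda$. Put

$$\gamma(z)=\prod_{i=1,2}\Big(\frac{\sin(\delta z_i/4)}{\delta z_i/4}\Big)^4,\qquad\gamma_L(z)=\Big(1-\frac{|z|^2}{L^2}\Big)\gamma(z).$$

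Both functions are integrable, with Fourier transforms supported in $[-\delta,\delta]^2$. Fourier inversion gives $\mathbb E\gamma(V_m-z)=O(1/m)$ uniformly in $z$. This proves (a).

Choose $L$ such that $\int\gamma_L>0$, and note that $\gamma_L\le\mathbf 1_{\{|z|\le L\}}$. Choose $\lambda=O(|z|/m)$ so that the tilted mean is $z/m$. Fourier inversion and dominated convergence give, uniformly in $|z|\le m^{3/5}$,

$$m\,\mathbb E_\lambda\gamma_L(V_m-z)\longrightarrow\frac{\int\gamma_L}{2\pi\sqrt{\det\Sigma}}>0.$$

On $\{|V_m-z|\le L\}$, the density of the original law with respect to the tilted one is

$$\exp\big(-\langle z,\Sigma^{-1}z\rangle/(2m)+O(|z|^3/m^2)+O(|\lambda|)\big).$$

This proves (b). ■

We apply this lemma to $Y=(\varphi,\psi)$ under $P_*(\cdot\mid B)$, with $B=[0,D]$. Let $\Sigma_D$ be its covariance and let $\sigma_D^2=\min_a\operatorname{Var}(\psi-a\varphi\mid B)$. The minimizing $a$ satisfies $a^2\le\operatorname{Var}(\psi\mid B)/\operatorname{Var}(\varphi\mid B)$, so it stays bounded as $D\to\infty$. Write the variance as a double integral and apply Fatou's lemma along subsequences on which $a$ converges. This gives

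$$\liminf_{D\to\infty}\sigma_D^2\ge\sigma^2.\tag{3.2}$$

In particular, for large $D$, the matrix $\Sigma_D$ is invertible and $(\Sigma_D^{-1})_{22}=\sigma_D^{-2}$.

In the following statement, $o(k)$ means $k\cdot o(1)$, and $n$ may run along a subsequence.

**Proposition 3.3.** (Lower bound). *Let $t\ge0$ and $1\le k=k_n\le\log n$. Let $\mathcal A_n\subset[n/\log^2n,\infty[^k$ be measurable sets such that*

*(i) $|\sum_i\psi(\omega_i)|\le(t+o(1))\beta(n)$ uniformly on $\mathcal A_n$;*

*(ii) the Lebesgue measure of $\{\omega\in\mathcal A_n;\sum_i\omega_i\in J\}$ is at least $n^{k-1-o(k)}$, uniformly over the intervals $J$ of length $2$ contained in $[ns-n/\log^3n,\,ns+n/\log^3n]$.*

*Then $Z_n\ge n^{-\alpha k-3/2-t^2/(2\sigma^2)-o(k)}$.*

*Proof.* We bound from below the weight of the event that $(X_1,\dots,X_k)\in\mathcal A_n$ and all other particles are small. Fix a large $D$ and $0<\rho<P_*(B)$.

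Among the last $n-k$ particles, let $\mathcal G$ record which ones lie in $B$, and the sizes of those which do not. Let $m$ be the number which lie in $B$. The total size and charge of these $n-k$ particles can be written $(\bar S,\bar\Psi)+V$, where $(\bar S,\bar\Psi)$ is its conditional expectation given $\mathcal G$. Given $\mathcal G$, the vector $V$ has the law of $V_m$ in Lemma 3.2.

The pair $(\bar S,\bar\Psi)$ is a sum of $n-k$ i.i.d. vectors with mean $(x_*,0)$. Their first coordinate has a finite moment of some order greater than $1$, and the second has variance at most $v$. We use the Marcinkiewicz–Zygmund law of large numbers, Chebyshev's inequality and Lemma 3.1(a). They show that for large $n$, with probability at least $1/2$, none of these particles is large and

$$m\ge\rho n,\qquad|\bar S-nx_*|\le n/\log^4n,\qquad|\bar\Psi|\le2\sqrt{vn}.$$

Work on this $\mathcal G$-measurable event. By (ii), the points $\omega\in\mathcal A_n$ with $|\sum_i\omega_i+\bar S-nx|\le\sqrt n$ have Lebesgue measure at least $n^{k-1/2-o(k)}$. At each of them $\prod_if(\omega_i)\ge n^{-(2+\alpha)k-o(k)}$. For such a point, put

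$$z=\Big(nx-\bar S-\sum_i\omega_i+2L,\ -\bar\Psi-\sum_i\psi(\omega_i)\Big).$$

If $|V-z|\le L$, then $|\Psi_n|\le L\le S_n-nx\le3L$, so that $F\ge e^{-3y_*L}$. We have $z_1=O(\sqrt n)$ and $|z_2|\le(t+o(1))\beta(n)$. By Lemma 3.2(b), the event $|V-z|\le L$ has conditional probability at least $n^{-1-t^2/(2\rho\sigma_D^2)-o(1)}$.

The $\binom nk=n^{k-o(k)}$ choices of the set of large particles give disjoint events. Multiplying the bounds, we get

$$Z_n\ge n^{-\alpha k-3/2-t^2/(2\rho\sigma_D^2)-o(k)}.$$

Let $D\to\infty$ and $\rho\to1$, and use (3.2). ■

Let $\Xi_n$ denote the total charge of the large particles.

**Proposition 3.4.** (Upper bound). *Fix $k\ge1$, $\varepsilon>0$ and $t\ge0$. The event that at least $k$ sizes exceed $\varepsilon n$ and $|\Xi_n|\ge t\beta(n)$ has weight at most $n^{-\alpha k-3/2-t^2/(2v)+o(1)}$.*

*Proof.* Let $U$ be the total charge of the small particles with index $i>k$. By (3.1) and symmetry, the weight is at most $e^{-y_*\log^2n}+n^k\,\mathbb P(E)$, where $E$ is the event

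$$X_1,\dots,X_k>\varepsilon n,\qquad\max(|S_n-nx|,|\Psi_n|)\le\log^2n,\qquad|U|\ge t\beta(n)-\log^2n.$$

Fix $D$ such that $P_*(B)>1/2$ and $\Sigma_D$ is invertible. Fix a large $M$ and a small $\zeta>0$. Let $I$ be the set of indices $k<i\le k+\eta n$ with $X_i\in B$, and let

$$V=(V',V'')=\sum_{i\in I}\big(Y(X_i)-\mathbb E[Y\mid B]\big).$$

By Hoeffding's inequality, we can choose $\eta>0$ so small that the event

$$E_o=\{|I|\ge\eta n/2,\ |V|\le\zeta\beta(n)\}$$

fails with probability at most $n^{-M}$ for large $n$.

Let $\mathcal G$ be generated by $I$ and the $X_i$ with $i\ge2$, $i\notin I$. The event $G=\{|U-V''|\ge(t-2\zeta)\beta(n)\}$ is $\mathcal G$-measurable, is independent of $X_1,\dots,X_k$, and contains $E\cap E_o$. By Lemma 3.1(c),

$$\mathbb P(G)\le n^{-M}+n^{-(t-3\zeta)_+^2/(2v)+o(1)}.$$

Given $\mathcal G$, the event $E\cap E_o$ confines $X_1$ to an interval of length $O(\beta(n))$ above $\varepsilon n$. This interval has probability at most $n^{-3/2-\alpha+o(1)}$. Given $X_1$ as well, the event confines $V$ to a square of side $2\log^2n$. By Lemma 3.2(a), this has probability at most $n^{-1+o(1)}$ when $|I|\ge\eta n/2$. Therefore

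$$n^k\,\mathbb P(E)\le n^{k-M}+n^k\,n^{-(1+\alpha)(k-1)}\,n^{-5/2-\alpha+o(1)}\,\mathbb P(G)=n^{k-M}+n^{-\alpha k-3/2+o(1)}\,\mathbb P(G).$$

Take $M$ large and let $\zeta\to0$. ■

## 4. Constraints of at most critical growth

**Theorem 4.1.** *Assume (2.1). Let $\psi$ be redundant with $\theta<\infty$, let $x>x_*$, and put $k=\lfloor\kappa\rfloor+1$, with $\kappa$ given by (2.3). Then, in $\mu_n$-probability,*

$$p^n_1+\dots+p^n_k\to1\quad\text{and}\quad p^n_{k+1}\to0.$$

*In particular, $p^n\to(1,0,0,\dots)$ if $\kappa<1$. This holds for every $x>x_*$ if $\psi=o(\beta)$.*

*Proof.* Apply Proposition 3.3 to one particle in $[ns-n/\log n,\,ns+n/\log n]$, with $t=\theta\sqrt s$. It gives

$$Z_n\ge n^{-\alpha(1+\kappa)-3/2-o(1)}.$$

By Lemma 3.1(a) and (b), there is a constant $K$ such that, with $\mu_n$-probability tending to one,

(4.1) there are at most $K$ large particles, and their total size is within $2n/\log n$ of $ns$.

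By Proposition 3.4 with $t=0$, the event that $k+1$ sizes exceed $\varepsilon n$ has $\mu_n$-probability at most $n^{-\alpha(k-\kappa)+o(1)}$. Since $k>\kappa$, we get $p^n_{k+1}\to0$. Together with (4.1), this proves the theorem. ■

**Optimality of the bound.** For $j\ge3$, let $I_j=\{\omega;|\omega-j!|\le j!/\log j!\}$. Put

$$\psi_1=\beta\,\mathbf 1_{\Omega\setminus\bigcup_jI_j},\qquad\psi_2(\omega)=(-1)^{\lfloor\omega\rfloor}\beta(\omega).$$

A *correction* of $\psi_i$ is a redundant $\psi$ such that $\psi-\psi_i$ is bounded and $v=\sigma^2$. Corrections exist. If $\varphi$ has infinite variance, subtract the mean. Otherwise, add an affine function on a bounded interval of positive $P_*$-measure, so as to make $\psi$ orthogonal to $1$ and $\varphi$.

A correction has $\theta=1$, so $\kappa$ runs through $]0,\infty[$ as $x$ runs through $]x_*,\infty[$.

**Theorem 4.2.** *Assume (2.1) and let $x>x_*$.*

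*(a) Let $\psi$ be a correction of $\psi_1$ and let $k$ be an integer with $1\le k<\kappa+1$. Along $n=\lfloor k\,j!/s\rfloor$, $j\to\infty$, the shares converge in probability to the partition $(1/k,\dots,1/k,0,\dots)$ with $k$ parts.*

*(b) Let $\psi$ be a correction of $\psi_2$. If $\kappa>1$, then $p^n\to(\frac12,\frac12,0,\dots)$ in probability, along the whole sequence.*

*Proof.* In case (b), put $k=2$. We first check that, along the stated values of $n$,

$$Z_n\ge n^{-\alpha k-3/2-o(1)}.\tag{4.2}$$

In case (a), take $\mathcal A_n=I_j^k$. In case (b), take the pairs with both coordinates within $n/\log n$ of $ns/2$, with $\lfloor\omega_1\rfloor$ even and $\lfloor\omega_2\rfloor$ odd. In both cases the total charge is $o(\beta(n))$.

Restrict $\omega_2,\dots,\omega_k$ to within $n/\log^2n$ of $ns/k$. For any interval $J$ as in Proposition 3.3(ii), the admissible values of $\omega_1$ then have measure at least $1$. So that proposition applies with $t=0$ and gives (4.2).

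Let $K$ be as in (4.1) and let $0<\varepsilon<s/(2K)$. Let $N_\varepsilon$ be the number of sizes exceeding $\varepsilon n$. Under (4.1), $1\le N_\varepsilon\le K$. Write $\Xi_n=u\sqrt s\,\beta(n)$, and apply Proposition 3.4 to each possible value of $N_\varepsilon$. Since $v=\sigma^2$, comparison with (4.2) gives, for every $\delta>0$,

$$\mu_n\big(N_\varepsilon+\kappa u^2\le k+\delta\big)\to1.\tag{4.3}$$

Note that $\beta(pns)=(\sqrt p+o(1))\sqrt s\,\beta(n)$ uniformly in $0\le p\le2$. Under (4.1), the large particles of size at most $\varepsilon n$ contribute $O(\varepsilon)$ to the sum of the shares and $O(\sqrt\varepsilon)+o(1)$ to $u$. Below, $o_\varepsilon$ denotes errors which vanish as $n\to\infty$ and then $\varepsilon\to0$.

*Case (a).* For large $j$, the only interval $I_{j'}$ which meets $[\varepsilon n,2ns]$ is $I_j$. Suppose that it contains $i$ particles. By (4.1), $i\le k$.

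If $i<k$, the other particles above $\varepsilon n$ have total share $1-i/k-o_\varepsilon$. There is at least one of them, and their charges are positive. By subadditivity of the square root,

$$N_\varepsilon+\kappa u^2\ge i+1+\kappa(1-i/k)-o_\varepsilon.$$

As $\kappa>k-1$, we have $i+1+\kappa(1-i/k)>k+i/k\ge k$. For small $\varepsilon$ and $\delta$, this is excluded by (4.3). Hence $i=k$ with probability tending to one, and (4.1) gives the result.

*Case (b).* If $N_\varepsilon=1$, then $N_\varepsilon+\kappa u^2\ge1+\kappa-o_\varepsilon$. Since $\kappa>1$, (4.3) excludes this for small $\varepsilon$ and $\delta$. Hence, with probability tending to one, $N_\varepsilon=2$ and

$$p^n_1+p^n_2=1+o_\varepsilon,\qquad\kappa\big(\sqrt{p^n_1}-\sqrt{p^n_2}\big)^2\le\delta+o_\varepsilon.$$

Let $\varepsilon$ and $\delta$ tend to zero. ■

**Remark.** If $\kappa$ is not an integer, part (a) reaches the bound $\lfloor\kappa\rfloor+1$ of Theorem 4.1. If $\kappa$ is a positive integer, it gives $\kappa$ pieces, and we do not decide whether $\kappa+1$ can occur.

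## 5. Arbitrary fragmentation above the critical growth

Let $\pi$ be a probability measure on $\nabla$ and let $b$ be a positive function with $b/\beta\to\infty$. Replacing $b$ by a smaller function, we assume that $b(\omega)\le1+\sqrt\omega\log(2+\omega)$.

We shall cut $\Omega$ into cells on which $\psi$ is constant. The cells are gathered in groups of total charge zero, and the positions of the cells of a group reproduce a point of $\nabla$. The charges are chosen so that the small particles cannot compensate an incomplete group.

**The shapes.** For even $q$, let $\nabla_q$ be the set of points of $\nabla$ with sum $1$ and exactly $q$ positive coordinates. Every $p\in\nabla$ is within $3/q$ of $\nabla_q$. To see this, keep the first $q/2$ coordinates and spread the missing mass evenly over the next $q/2$. Then mix with the uniform vector, giving it weight $1/q$, and rearrange.

For $p\in\nabla_q$, put $w(p)=\prod_{i\le q}p_i^{-2-\alpha}$. We choose finite lists $\mathcal L_q$ of points of $\nabla_q$, with repetitions allowed, such that

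$$\pi_q:=\frac{\sum_{p\in\mathcal L_q}w(p)\,\delta_p}{\sum_{p\in\mathcal L_q}w(p)}\longrightarrow\pi\quad\text{weakly as }q\to\infty.\tag{5.1}$$

This is possible because suitable multiplicities approximate any finitely supported law on $\nabla_q$.

For integers $r\ge r_o$, with $r_o\ge32$ large, choose even numbers $q(r)\uparrow\infty$ so slowly that

- $q(r+1)\le q(r)+2$ and $q(r)\,|\mathcal L_{q(r)}|<r$;
- every positive coordinate occurring in $\mathcal L_{q(r)}$ is at least $r^{-1/4}$.

The second condition implies $q(r)\le r^{1/4}$.

Next, for $m\ge m_o$ with $m_o$ large, choose integers $r_m\uparrow\infty$ such that $r_o\le r_m\le m$, $r_{2m}\le r_m+1$ and, with $r=r_m$,

$$r\,2^{r^2}\beta(2^m)\le b(\omega)\quad\text{for }\omega\ge2^m/r,\tag{5.2}$$

$$\big|t^{2+\alpha}f(tT)/f(T)-1\big|\le1/r\quad\text{for }T\ge2^m,\ 1/r\le t\le2.\tag{5.3}$$

For fixed $r$, both (5.2) and (5.3) hold for all large $m$, so any sufficiently slow sequence will do. We also assume that $f>0$ on $[2^{m_o}-1,\infty[$.

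**The cells.** Fix a *generation* $m\ge m_o$, and write $r=r_m$ and $q=q(r)$. Its *levels* are the integers $T=2^m+\lfloor j2^m/r\rfloor$, $0\le j<r$. A *group* is a pair $g=(T,p)$, where $T$ is a level and $p$ is an entry of $\mathcal L_q$. For each group, choose integers $n_{g,1},\dots,n_{g,q}$ with sum $T$ and $|n_{g,i}-p_iT|\le1$.

There are $M<r^2$ pairs $(g,i)$. Number them by $e_{g,i}\in\{0,\dots,M-1\}$ in such a way that $e_{g,2i-1}+e_{g,2i}=M-1$. Put $\rho_m=\sum_{m_o\le l<m}l^{-2}$ and

$$\Pi_m=\{j\in\mathbb Z;\,|j|\le4\cdot2^m/r\}+[0,m^{-4}[\,,$$

$$a_{g,i}=n_{g,i}+\rho_m+e_{g,i}\,m^{-4},\qquad A_{g,i}=a_{g,i}+\Pi_m.$$

The sets $A_{g,1},\dots,A_{g,q}$ are the *cells* of $g$. The fractional parts of the cells of generation $m$ fill disjoint subintervals of $[\rho_m,\rho_{m+1}[\,\subset[0,1/2[$. So all these cells, of all generations, are disjoint. By construction,

$$\sum_ia_{g,i}\ \text{ depends only on }T\text{ and lies in }[T,T+q],\tag{5.4}$$

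$$|\omega-p_iT|\le5T/r\quad\text{for }\omega\in A_{g,i}.\tag{5.5}$$

We give generation $m$ one more cell $A^o_m$, which belongs to no group. It consists of the points of $[2^m,2^{m+1}[$ which lie in no $A_{g,i}$ of any generation. Generation $m$ thus has at most $r^2$ cells, all contained in $[2^m/r,\,2^{m+2}]$.

**The charges.** Families of cells are counted with multiplicity. A family is *balanced at $m$* if it does not contain $A^o_m$ and, in each group of generation $m$, all cells have the same multiplicity.

**Lemma 5.1.** *One can assign a real charge to each cell so that, for every $m\ge m_o$ and with $r=r_m$,*

*(a) each group of generation $m$ has total charge zero;*

*(b) each cell of generation $m$ has a charge of modulus at most $r2^{r^2}\beta(2^m)$;*

*(c) any family of at most $r$ cells of generations $\le m$ which is not balanced at $m$ has a total charge of modulus at least $r\beta(2^m)$.*

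*Proof.* Suppose the charges of the earlier generations are chosen. Give $A^o_m$ and the cells $A_{g,i}$, $i<q$, independent charges which are uniform on $[0,2^{r^2}\beta(2^m)]$. Define the charge of $A_{g,q}$ by (a). Then (b) holds.

In a family of at most $r$ cells, those of generations $\le m-6r^2$ contribute at most

$$r^2\,2^{r^2}\,2^{-3r^2}\beta(2^m)\le\beta(2^m)$$

in modulus. The remaining generations have at most $6r^4$ cells, which form at most $(7r^4)^r$ families of size at most $r$.

If such a family is not balanced at $m$, its total charge is an affine function of the uniform variables, with at least one nonzero integer coefficient. Its modulus is therefore at most $(r+1)\beta(2^m)$ with probability at most $2(r+1)2^{-r^2}$. For $r\ge32$ we have $2(r+1)(7r^4)^r<2^{r^2}$. Hence some choice of the charges satisfies (c). ■

Define $\psi$ on each cell to be its charge. The rest of $\Omega$ is bounded and has positive $P_*$-measure. There, let $\psi$ be the constant which makes $\int\psi\,dP_*=0$. By (5.2), $|\psi|\le b$ on the cells. By (c), $\psi$ does not vanish on $A^o_m$. So $\psi$ is redundant.

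**Theorem 5.2.** *Assume (2.1). Let $\pi$ be a probability measure on $\nabla$ and let $b$ be a positive function with $b(\omega)/\sqrt{\omega\log\omega}\to\infty$. There exists a redundant $\psi$, with $|\psi|\le b$ near infinity, such that for every $x>x_*$ the law of $p^n$ under $\mu_n$ converges weakly to $\pi$ as $n\to\infty$.*

*Proof.* Take the function $\psi$ just constructed. Define $m$ by $2^m\le ns<2^{m+1}$, and put $r=r_m$ and $q=q(r)$. Then $q\to\infty$, $q\le r^{1/4}$ and $r=O(\log n)$. For $m/2\le l\le2m$, we have $|r_l-r|\le1$ and $|q(r_l)-q|\le2$.

*Step 1. A lower bound.* Choose a level $T$ of generation $m$ with $|T-ns|\le2^m/r+1$, and a group $g$ of this level. Let $\mathcal A_n=\prod_iA_{g,i}$. The total charge vanishes on $\mathcal A_n$, and all coordinates exceed $n/\log^2n$.

For $i\ge2$, restrict $\omega_i$ to within $2^m/(rq)$ of $a_{g,i}$. This leaves a subset of $A_{g,i}$ of measure $n^{1-o(1)}$. Let $J$ be as in Proposition 3.3(ii). By (5.4), the interval $J-\sum_{i\ge2}\omega_i$ lies within $3\cdot2^m/r$ of $a_{g,1}$ for large $n$. It therefore meets $A_{g,1}$ in a set of measure at least $m^{-4}$. Proposition 3.3 applies with $k=q$ and $t=0$. Since $q\to\infty$,

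$$Z_n\ge n^{-\alpha q(1+o(1))}.\tag{5.6}$$

*Step 2. The large particles.* Compare (5.6) with (3.1) and with Lemma 3.1, taking $K=4q$ and $t=\sqrt r$. We have $q=o(r)$ and $q=o(\log n)$. So, with $\mu_n$-probability tending to one, there are fewer than $4q$ large particles, their total size is within $2n/\log n$ of $ns$, and

$$|\Xi_n|\le2\sqrt r\,\beta(n).\tag{5.7}$$

Moreover, the $\mathbb P$-probability that $2q-4$ sizes exceed $n/\log^2n$ is at most

$$\big(nP_*(\varphi>n/\log^2n)\big)^{2q-4}=n^{-2\alpha q(1-o(1))}=o(Z_n).$$

In Step 3 we assume that all these properties hold, and that fewer than $2q-4$ sizes exceed $n/\log^2n$.

*Step 3. Exactly one group is occupied.* Call a generation $l$ *high* if $2^l\ge n/\sqrt r$. Its cells lie above $2^l/l$, hence above $n/\log^2n$. No size exceeds $2ns$, so an occupied high generation satisfies $|l-m|=O(\log m)$.

Consider the family of cells occupied by the large particles. Suppose it is unbalanced at some high generation, and let $l$ be the highest such generation. The generations above $l$ contribute no charge. The family has fewer than $4q\le r_l$ members. Lemma 5.1(c) then gives

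$$|\Xi_n|\ge(r-1)\,\beta(n/\sqrt r)=(1-o(1))\,r^{3/4}\beta(n),$$

which contradicts (5.7).

Hence the particles in high generations form complete groups. Two groups would contain at least $2q-4$ particles, which is excluded. All other particles have size at most $4n/\sqrt r$, and the large ones among them have total size at most $16qn/\sqrt r=o(n)$. So there is exactly one group. By (5.5), its level satisfies $|T/(ns)-1|\le\delta_n$ for some deterministic sequence $\delta_n\to0$.

Let $g=(T,p)$ be any group with such a level. By (5.5) and $p_i\ge(r+1)^{-1/4}$, its cells lie above $4n/\sqrt r$. Let $E_g$ be the event that each cell of $g$ contains exactly one particle and all other sizes are at most $4n/\sqrt r$. These events are disjoint, and we have shown that

$$\mu_n\Big(\bigcup_gE_g\Big)\to1.\tag{5.8}$$

By (5.5), $\|p^n-p\|_\infty=o(1)$ on $E_g$, uniformly in $g$.

*Step 4. The law of the occupied group.* Let $g=(T,p)$ and $g'=(T,p')$ be groups of the same level, and let $q'$ be their number of cells. For each $i$, translate the particle in $A_{g,i}$ by $a_{g',i}-a_{g,i}$. This is a bijection from $E_g$ onto $E_{g'}$ which preserves Lebesgue measure. It preserves $S_n$ by (5.4) and $\Psi_n$ by Lemma 5.1(a). So it preserves $F$.

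By (5.3) and (5.5), the product of the densities of the particles in the cells of $g$ is

$$f(T)^{q'}w(p)\big(1+O(r^{-3/4})\big)^{q'}=f(T)^{q'}w(p)\big(1+O(r^{-1/2})\big).$$

The other particles are not moved. Therefore, uniformly in $g$,

$$\mu_n(E_g)=(1+o(1))\,w(p)\,\lambda_{n,T},$$

where $\lambda_{n,T}$ does not depend on $p$.

Given the level, the shape of the occupied group thus has law $\pi_{q'}$, up to $o(1)$ in total variation. Since $q'\ge q-2\to\infty$, the theorem follows from (5.1) and (5.8). ■

## 6. Csiszár's example

Take $f(\omega)\propto(1+\omega^3)^{-1}$. Then $\alpha=1$ and $x_*=1$. The variance of $\varphi$ is infinite, so $\sigma^2=\int\psi^2dP_*$. The previous results read as follows.

**Proposition 6.1.** *In Csiszár's example, let $x>1$. The value and the solutions of (2.2) are the same for all redundant $\psi$. Nevertheless:*

*(a) if $\psi=o(\sqrt{\omega\log\omega})$, then $p^n\to(1,0,\dots)$ in probability;*

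*(b) if $\psi=\psi_2-\int\psi_2\,dP_*$, then $p^n$ converges in probability to $(1,0,\dots)$ for $x<1+2\sigma^2$, and to $(\frac12,\frac12,0,\dots)$ for $x>1+2\sigma^2$;*

*(c) every law on $\nabla$ is the limit law of $p^n$ for some redundant $\psi=O(\sqrt{\omega\log\omega}\,\log\log\omega)$.*

*Proof.* Combine Proposition 2.2 with Theorems 4.1, 4.2(b) and 5.2. ■

In (b), the sample undergoes a phase transition at a point where the value $y_*x-\log c$ is affine in $x$ and the absolutely continuous part of the minimizers is constant. In (c), one may take any Poisson–Dirichlet law. One may also take the Dirac mass at $(0,0,\dots)$. In that case every minimizer has a nonzero singular part, and yet $\max_iX_i/n\to0$ in $\mu_n$-probability along the whole sequence.
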